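# Asymptotically Bayes-Optimal Tracking of Calibrated Inputs by Noisy Input-Driven Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the input-driven plasticity (IDP) Hopfield model, the input sets the weight, or saliency, of each stored memory. Simulations show that the noisy model ignores short glitches and yet follows lasting changes. We prove that this compromise can be statistically optimal. The network has $N$ sigmoidal neurons, $P$ random memories and noise of fixed amplitude, and is read out through its largest overlap. It receives mixtures of memories with bounded nonnegative random coefficients, generated by a hidden label that changes at a small rate $\epsilon$. Suppose that differences of coefficients are proportional to log-likelihood ratios, that the existence threshold satisfies explicit conditions, and that $\log N$ is matched to $\log(P/\epsilon)$. Then the ratio of the network's error probability to that of the Bayes filter tends to one. This holds for fixed $P$ and, when the coefficients are independent, for $P$ up to an explicit power of $N$. For inputs with random glitches, the conditions on the input and threshold hold on a whole interval of noise amplitudes. With two memories and such inputs, the classic network with additive input and fixed parameters has an error bounded away from zero.

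## 1 Introduction

Hopfield networks [1, 2] describe recall as relaxation: a cue fixes the initial state, and the activity descends an energy landscape toward a stored pattern. An organism faces a harder task. Its cues arrive in an unreliable stream, and the object that produces them is replaced without warning. It must hold a percept through misleading cues and release it when the world has changed.

Betteti, Baggio, Bullo and Zampieri [3] proposed input-driven plasticity for this task. They proved existence and local stability thresholds for constant inputs and orthogonal memories. They also observed numerically that the noisy network survives short glitches and switches quickly after lasting changes. Later work [4, 5] computes escape times for transitions driven by slow internal feedback. These results leave open how well the network weighs past evidence against present evidence.

Statistics supplies a benchmark. The best estimator of a hidden Markov state is the Bayes filter [6]. For a fixed finite chain with small jump rate $\epsilon$, Khasminskii and Zeitouni [7] showed that its error is asymptotic to an explicit multiple of $\epsilon\log(1/\epsilon)$. Attaining this constant is demanding: in a Gaussian two-state problem, a leaky integrator with a tuned time constant misses it by the factor $2\log 2$ [8]. Neural circuits for optimal filtering and change detection have been constructed by deriving the circuit from the inference equations [9–12].

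We take the IDP equations unchanged and show that they attain the optimal constant, provided that the input is calibrated and the threshold and network size are suitable (Sections 2.2 and 2.4). The logarithm of each small overlap adds up the incoming saliencies without leak. Noise bounds it from below and saturation bounds it from above. It therefore behaves like Page's cumulative sum statistic [13, 14], with a range $\frac12\log N$ set by the number of neurons. To our knowledge, such an optimality theorem has not previously been proved for a Hopfield network.

## 2 Results

### 2.1 Primer on the IDP Hopfield Model

The memories $\xi^1,\dots,\xi^P$ are independent and uniform on $\{-1,1\}^N$. The noisy IDP model of [3] is

$$
dx=\big(-x+W(u(t))\Psi(x)\big)dt+\sigma\,dB,\qquad W(u)=\frac1N\sum_{\mu=1}^P\alpha_\mu\,\xi^\mu\xi^{\mu\top},\qquad \alpha_\mu=\xi^{\mu\top}u. \tag{1}
$$

Here $B$ is a standard Brownian motion in $\mathbb R^N$, $\sigma>0$ is fixed, and $\Psi$ applies $\psi$ to each coordinate. We assume that $\psi$ is odd and $C^2$, that $|\psi|\le1$ and $0<\psi'\le\psi'(0)=1$, and that $\psi''$ is bounded and is negative on $(0,\infty)$. An example is $\tanh$. The initial state is any function of the memories with $\|x(0)\|_\infty\le N$.

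Noise smooths the activation function. For a standard Gaussian $Z$, put

$$
\phi(v)=\mathbb E\,\psi\big(v+\sigma Z/\sqrt2\big),\qquad \beta=\phi'(0),\qquad \alpha_c=1/\beta .
$$

The number $\alpha_c$ takes the place of the existence threshold of [3]. It increases continuously from $1$ to $\infty$ with $\sigma$.

### 2.2 A Changing Environment

Time is divided into frames of fixed length $\Delta$. A hidden label $\theta_k\in\{1,\dots,P\}$ names the memory present in frame $k$. For $(k-1)\Delta\le t<k\Delta$ the input is the mixture

$$
u(t)=\frac1N\sum_{\mu}a_\mu(k)\,\xi^\mu,\qquad a(k)\in[\underline a,\bar a]^P,\quad \underline a\ge0,
$$

so $\alpha_\mu$ equals $a_\mu(k)$ up to cross-talk. Given the labels, the vectors $a(k)$ are independent with laws $F_{\theta_k}$. Labels and coefficients are independent of the memories and the noise. The *readout* is the memory with the largest overlap,

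$$
\hat\theta_k=\arg\max_\mu|m_\mu(k\Delta)|,\qquad m_\mu=\tfrac1N\,\xi^{\mu\top}\Psi(x).
$$

Write $\mathbb E_\nu$ for expectation under $F_\nu$, and let $r_\mu=\Delta(\beta a_\mu-1)$. We assume that, for a fixed $\lambda>0$ and all $\mu\ne\nu$:

- **(A1)** $\mathbb E_\nu r_\mu<0<\mathbb E_\nu r_\nu$.
- **(A2)** $\mathbb E_\nu e^{\lambda(r_\mu-r_\nu)}\le1$ and $\mathbb E_\nu e^{-\lambda r_\nu}\le1$.
- **(A3)** $\mathbb E_\nu e^{\lambda r_\mu}\le1$.

Condition (A1) says that only the present memory is above threshold on average. It implies (A2) and (A3) for all small $\lambda$. We let $N\to\infty$ in one of two regimes.

- **Regime I.** The number $P\ge2$ and the laws $F_\nu$ are fixed.
- **Regime II.** Under $F_\nu$ the coefficients are independent, with a fixed law $p_1$ for $a_\nu$ and a fixed law $p_0$ for the others. Moreover $2\le P\le N^\kappa$ for a fixed $\kappa<\frac12\min(1,\lambda)$.

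In regime I, (A3) may be replaced by a condition on the range of the coefficients alone.

- **(M)** For some $\bar\gamma>0$ with $\bar a\,\phi(\bar\gamma)<\bar\gamma$, we have $\underline a\,(\beta-\phi'(v))\ge\beta v/\phi(v)-1$ on $(0,\bar\gamma]$.

A Taylor expansion at $0$ shows that (M) holds if $\underline a>\alpha_c/3$ and $\bar a$ is close enough to $\alpha_c$.

### 2.3 Fixation and Switching

Define the delay, measured in frames,

$$
\tau_{\mu\nu}=\max\Big\{\frac{\log N}{2\,\mathbb E_\nu(r_\nu-r_\mu)},\ \frac{\log P}{\lambda\,\mathbb E_\nu r_\nu}\Big\}.
$$

Under the assumptions above, after a transient polylogarithmic in $N$, the network behaves as follows (Theorem 1).

1. While the label stays constant, the error probability at a given frame is at most $PN^{-\lambda/2+o(1)}$.
2. After a change from $\mu$ to $\nu$, the readout is $\nu$ with high probability once $(1+o(1))\tau_{\mu\nu}$ frames have passed.
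3. In regime I, it is still $\mu$ with high probability until $(1-o(1))\tau_{\mu\nu}$ frames have passed.
4. The new overlap is of order one after $(1+o(1))\log N/(2\mathbb E_\nu r_\nu)$ frames.

Items 2 and 3 give the length of the fixation on the previous memory, the effect reported in [3].

### 2.4 A Bayesian Interpretation

Now let $\theta_k$ be a stationary Markov chain that jumps, with probability $\epsilon$ per frame, to a uniformly chosen other label. Let $\mathcal E_k=\mathbb P[\hat\theta_k\ne\theta_k]$. Let $\mathcal E_k^\star$ be the smallest error probability of any estimator that knows the model and sees $a(1),\dots,a(k)$.

We call the input *calibrated* if differences of coefficients are proportional to log-likelihood ratios:

$$
\frac{dF_\nu}{dF_\mu}=e^{\lambda(r_\nu-r_\mu)}\qquad\text{for all }\mu,\nu. \tag{2}
$$

With $D$ denoting Kullback–Leibler divergence, put $L=\log(P/\epsilon)$ and

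$$
\mathcal T(h)=\begin{cases}\dfrac1{P(P-1)}\displaystyle\sum_{\mu\ne\nu}\frac{h}{D(F_\nu\|F_\mu)}&\text{in regime I},\\[3mm] \max\Big\{\dfrac{h}{D(p_1\|p_0)+D(p_0\|p_1)},\ \dfrac{\log P}{D(p_1\|p_0)}\Big\}&\text{in regime II}.\end{cases}
$$

Our main result (Theorem 2) concerns calibrated inputs satisfying the assumptions of Section 2.2. If the network size is matched to the environment, in the sense that

$$
L+L^{3/4}\le\tfrac\lambda2\log N\le(1+o(1))L, \tag{3}
$$

then, uniformly over all frames after the transient,

$$
\mathcal E_k\ \sim\ \mathcal E_k^\star\ \sim\ \epsilon\,\mathcal T(L). \tag{4}
$$

In regime II the two terms of $\mathcal T$ are the time needed to notice a change and the time needed to identify the new memory among many. The network attains both limits.

### 2.5 Noise Tunes the Network to Optimality

Consider a *glitchy input* with $P$ fixed. In each frame one memory $J_k$ has coefficient $\alpha_+$ and all others have coefficient $\alpha_-$, where $1\le\alpha_-<\alpha_+$. With probability $1-q$ we have $J_k=\theta_k$. Otherwise $J_k$ is a uniformly chosen wrong memory. Assume $0<q<1-1/P$, and put

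$$
\tilde q=\frac{qP}{P-1},\qquad \ell=\log\frac{(1-q)(P-1)}q,\qquad \lambda=\frac{\ell\,\alpha_c}{\Delta(\alpha_+-\alpha_-)} .
$$

This input is automatically calibrated. The remaining assumptions hold whenever

$$
\log(2-\tilde q)\ \le\ \ell\,\frac{\alpha_c(\sigma)-\alpha_-}{\alpha_+-\alpha_-}\ \le\ \log\frac1{\tilde q}. \tag{5}
$$

For every such $\alpha_\pm$, $q$ and $\Delta$, condition (5) defines an interval of noise amplitudes of positive length. On this interval, a network of size (3) is asymptotically Bayes optimal (Corollary 1).

The classic model, in which the input is continuously added to the membrane potentials, behaves differently. With two memories and any fixed parameters, its error under a glitchy input stays above a positive constant for polynomially small $\epsilon$ (Theorem 3). Either a bounded run of glitches flips it, or it fails to follow real changes.

Precise statements and complete proofs are in the Supporting Information.

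## 3 Discussion

### Where the Evidence Is Stored

Each neuron forgets its state in a time of order one, but the network integrates evidence for a time of order $\log N$. The evidence resides in the small overlaps with memories that are not being recalled. Multiplicative input makes their logarithms additive, and noise keeps them from decaying far below $N^{-1/2}$. This floor plays the role of the prior probability of a change.

### Scope and Future Work

The optimality in (4) is to first order, and our error terms decay only logarithmically in $N$. The conditions are sufficient, and we do not claim that they are necessary. Negative or unbounded coefficients are not covered, nor are absent memories that stay above threshold on average. Theorem 3 does not address classic networks whose parameters vary with $\epsilon$.

During a transition, the readout compares overlaps that are polynomially small in $N$. In regime I, our bound on the time to reach an overlap of order one exceeds $\tau_{\mu\nu}$ by the factor $1+|\mathbb E_\nu r_\mu|/\mathbb E_\nu r_\nu$. This factor is close to one when absent memories lie just below threshold, which (M) permits. A natural next question is whether a local plasticity rule can learn the calibration (2).

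# Supporting Information

## Notation

Throughout, $N$ is large. The positive constants $C,c$ depend only on the fixed parameters and may change from line to line. Put

$$
H=\tfrac12\log N,\qquad b=H^{2/3},\qquad \delta=e^{-b},\qquad T=\lceil H^2\rceil\Delta,\qquad n_0=\lceil H^5\rceil .
$$

Then $H^C\delta\to0$ and $e^{Cb}=N^{o(1)}$. An event is *negligible* if its probability is at most $e^{-cH^2}$. A union of polynomially many such events is again negligible. In regime I we fix any $\kappa\in(0,\frac12\min(1,\lambda))$, so that $P\le N^\kappa$ in both regimes. Until Theorem 2, the labels are deterministic.

Define

$$
R_\rho(s,t)=\int_s^t(\beta a_\rho-1)\,dt',\qquad M_\rho(t)=\max_{t-T\le s\le t}R_\rho(s,t)\ge0 .
$$

Between frame ends, $R_\rho$ is a sum of independent bounded terms $r_\rho$. Rounding times to frame ends changes $R_\rho$ and $M_\rho$ by $O(1)$, and we do so in union bounds.

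Suppose that $\rho$ is not the label at any time in $[t-T,t]$. Hoeffding's inequality with (A1), and the maximal inequality for nonnegative supermartingales with (A3), give

$$
\mathbb P[R_\rho(t-T,t)>-2H]\le e^{-cH^2},\qquad \mathbb P[M_\rho(t)\ge h]\le Ce^{-\lambda h}. \tag{S1}
$$

If (M) replaces (A3), the second bound holds with some positive exponent in place of $\lambda$, by (A1).

## Reduction of the Dynamics

Let $p$ be the density of $\sigma Z/\sqrt2$. Then $\phi''(v)=\int_0^\infty\psi''(s)[p(v-s)-p(v+s)]\,ds$. Hence $\phi''<0$ on $(0,\infty)$ and $\phi'''(0)<0$. Also $\phi'$ is even and positive, and $\beta-Cv^2\le\phi'(v)\le\beta$.

Let $\Xi=[\xi^1\cdots\xi^P]$. Let $y$ solve $dy=-y\,dt+\sigma\,dB$ from an independent stationary initial state. Then

$$
x(t)=y(t)+\Xi z(t)+e^{-t}\big(x(0)-y(0)\big),\qquad \dot z=-z+\operatorname{diag}(\alpha)\,m,\quad z(0)=0. \tag{S2}
$$

For $\eta$ uniform on $\{-1,1\}^P$ we have $\mathbb E[\eta_\mu\phi(\eta^\top z)]=g_\mu(z)z_\mu$, where

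$$
g_\mu(z)=\int_0^1\mathbb E\,\phi'\Big(s\eta_\mu z_\mu+\sum_{\rho\ne\mu}\eta_\rho z_\rho\Big)ds .
$$

The argument of $\phi'$ has second moment at most $\|z\|_2^2$. For $\|z\|_2\le C$ it follows that

$$
\max\{c,\ \beta-C\|z\|_2^2\}\le g_\mu(z)\le\beta. \tag{S3}
$$

**Lemma 1 (Concentration).** *Let $I\subset[6H,\infty)$ be an interval of length at most $N^C$, and let $\omega=H(1+\|z\|_1)/\sqrt N$. Outside a negligible event, the following hold on $I$ for all $\mu,\rho$:*

$$
|\alpha_\mu-a_\mu|\le\delta,\qquad\|\Xi\|\le2\sqrt N,\qquad\|z\|_2\le C,
$$

$$
m_\mu=g_\mu(z)z_\mu+O(\omega),\qquad \frac1N\sum_i\xi_i^\mu\xi_i^\rho\psi'(x_i)=\mathbb E_\eta[\eta_\mu\eta_\rho\phi'(\eta^\top z)]+O(\omega). \tag{S4}
$$

*Proof.* Outside a negligible event, $|\xi^{\mu\top}\xi^\rho|\le H\sqrt N$ for all $\mu\ne\rho$. Since $PH/\sqrt N\le N^{-c}$, this gives the first bound and, by Gershgorin's theorem, the second. Then $\|m\|_2\le2$, and (S2) gives the third.

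Fix $t$, $\mu$ and $\Lambda\ge1$, and let $\xi_i^\top$ be the $i$th row of $\Xi$. The pairs $(\xi_i,y_i(t))$ are i.i.d. Consider

$$
S=\sup_{\|v\|_1\le\Lambda}\Big|\frac1N\sum_i\xi_i^\mu\psi\big(y_i(t)+\xi_i^\top v\big)-g_\mu(v)v_\mu\Big| .
$$

The contraction inequality [15, Theorem 4.12] states that applying 1-Lipschitz maps vanishing at $0$ to the terms of a Rademacher sum at most doubles its expected absolute supremum. After symmetrization with random signs $\varepsilon_i$, it yields

$$
\mathbb ES\le \frac C{\sqrt N}+\frac{C\Lambda}N\,\mathbb E\Big\|\sum_i\varepsilon_i\xi_i\Big\|_\infty\le C\Lambda\sqrt{H/N}.
$$

Changing one pair changes $S$ by at most $2/N$. By the bounded differences inequality, $S\le C\Lambda H/\sqrt N$ outside a negligible event. The same argument applies to $\xi_i^\mu\xi_i^\rho\psi'$, since $\psi'$ is bounded and Lipschitz.

Take a union over indices, dyadic $\Lambda\le N$, and a time grid of mesh $N^{-3}$. Outside a further negligible event, each $y_i$ moves by at most $1/N$ between grid points, and the transient term in (S2) is at most $2N^{-2}$ in each coordinate. ∎

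Suppose that these estimates and $1+\|z\|_1\le\Lambda$ hold on an interval $[t_0,t]$ of length at most $H^6$. Put $f_\Lambda=\Lambda He^{b-H}$, so that $\omega\le\delta f_\Lambda$. By (S2) and (S4),

$$
\frac d{dt}\log|z_\rho|=a_\rho g_\rho(z)-1+O(\delta)\qquad\text{whenever }|z_\rho|\ge f_\Lambda. \tag{S5}
$$

Integrate from the last time at which $|z_\rho|\le f_\Lambda$, or from $t_0$ if there is none. Since $a_\rho\ge0$ and $g_\rho\le\beta$,

$$
|z_\rho(t)|\le2\max\Big\{|z_\rho(t_0)|e^{R_\rho(t_0,t)},\ f_\Lambda\max_{t_0\le s\le t}e^{R_\rho(s,t)}\Big\}. \tag{S6}
$$

We call an interval *regular* if the estimates of Lemma 1 and the bound $1+\|z\|_1\le H^3$ hold on it. Regularity is determined by the history up to the end of the interval.

**Lemma 2 (Few memories are active).** *Let $k\ge2n_0$, and suppose that the last $n_0$ frames up to $k$ carry at most two distinct labels. Outside a negligible event, the last $n_0/2$ of these frames form a regular interval.*

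*Proof.* In regime I this follows from $\|z\|_2\le C$. In regime II, choose $0<\lambda'<\min(1,\lambda)$ and $\kappa'>0$ with $\lambda'(\frac12-\kappa')>\kappa$. For each $\rho$ other than the two labels, put

$$
X_\rho(t)=\min\{1,\ N^{\kappa'}e^{M_\rho(t)-H}\}.
$$

By (S1), $\mathbb EX_\rho\le N^{-\lambda'(1/2-\kappa')}\,\mathbb Ee^{\lambda'M_\rho}\le1/P$. These variables are independent and lie in $[0,1]$, so $\mathbb Ee^{\sum_\rho X_\rho}\le e^2$. Outside a negligible event we therefore have $\sum_\rho X_\rho(t)\le CH^2$ and $R_\rho(t-T,t)\le-2H$ whenever $[t-T,t]$ lies in the window.

Suppose that $1+\|z\|_1\le\Lambda$ from some time $t_0$ to the end of the window. For $t\ge t_0+T$, (S6) gives

$$
|z_\rho(t)|\le\min\{C,\ 2f_\Lambda e^{M_\rho(t)}\}\le\max\{C,\ 2\Lambda He^bN^{-\kappa'}\}\,X_\rho(t).
$$

The two labels contribute at most $C$ to $\|z\|_1$. Hence $1+\|z\|_1\le\max\{H^3,\Lambda N^{-\kappa'/2}\}$ from time $t_0+T$ on. Starting from $\Lambda=N$, a bounded number of repetitions gives the claim. ∎

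On regular intervals we write $f=f_{H^3}=H^4e^{b-H}$. By (S3) and (S4), the largest overlap is $|m_\nu|$ whenever

$$
\max\Big\{f,\ \max_{\rho\ne\nu}|z_\rho|\Big\}\le\delta|z_\nu|. \tag{S7}
$$

## Acquisition and Retention of a Memory

Fix $K$ with $K|\mathbb E_\nu r_\rho|\ge2$ for all $\nu,\rho$. Put $n_*=\lceil KH\rceil$ and $t_*=n_*\Delta$, so that $\tau_{\mu\nu}\le n_*/2$. The network is *locked on $\nu$* at time $t$ if

$$
|z_\nu(t)|\ge e^{-C_3b},\qquad |z_\rho(t)|\le e^{-H+C_3b+M_\rho(t)}\quad(\rho\ne\nu),
$$

where the term $M_\rho(t)$ is omitted in regime I. The constant $C_3\ge2$ is fixed in the next proof.

**Lemma 3 (Acquisition).** *Shift time so that $0$ is a frame end. Let $\mu\ne\nu$. Suppose that the labels on $[-T,0]$ lie in $\{\mu,\nu\}$ and that the label on $[0,t_*]$ is $\nu$. Given the history up to $-T$, the following holds with probability at least $1-e^{-cH^{1/3}}$. If $[-T,t_*]$ is regular, then (S7) holds on $[\Delta(\tau_{\mu\nu}+Cb),t_*]$ and the network is locked on $\nu$ at $t_*$.*

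*Proof.* Let $v_\rho=\mathbb E_\nu r_\rho/\Delta$. By Hoeffding's inequality and (S1), except with probability $e^{-cH^{1/3}}$, we have for all $t\in[0,t_*]$

$$
|R_\rho(0,t)-v_\rho t|\le b\qquad(\rho\in\{\mu,\nu\}), \tag{S8}
$$

$$
R_\rho(t-T,t)\le-2H,\qquad M_\rho(t)\le\lambda^{-1}\log P+b\qquad(\rho\notin\{\mu,\nu\}).
$$

Fix such inputs and consider trajectories for which the interval is regular.

*Step 1: the competitors fade.* For $\rho\notin\{\mu,\nu\}$, (S6) gives

$$
|z_\rho(t)|\le2fe^{M_\rho(t)}\le e^{-H+\lambda^{-1}\log P+Cb},\qquad \log|z_\mu(t)|\le\max\{v_\mu t,-H\}+Cb. \tag{S9}
$$

The first bound is at most $e^{-cH}$ because $\kappa<\lambda/2$. Since $\|z\|_1\le H^3$, $|z_\mu|\le C$ and $v_\mu<0$, we get $\int_0^{t_*}\sum_{\rho\ne\nu}z_\rho^2\,dt\le Cb$. By (S3) and (S8), on any $[s,t]\subset[0,t_*]$ where $|z_\nu|\le\delta$,

$$
\int_s^t\big(a_\nu g_\nu(z)-1+O(\delta)\big)\,dt'\ge v_\nu(t-s)-C_1b. \tag{S10}
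$$

*Step 2: noise lifts the new memory off the floor.* Put $f_1=fe^{2C_1b}$ and $T_0=C_2b$, with $C_2$ large. We show that $|z_\nu|$ reaches $f_1$ by time $T_0$ with high probability. The argument adapts the two-trajectory coupling of [16].

Write

$$
B(t)-B(0)=B^\circ(t)+G\min(t,1)\,\xi^\nu/\sqrt N,\qquad G=\xi^{\nu\top}(B(1)-B(0))/\sqrt N .
$$

Given the history up to $0$, the inputs and $B^\circ$, the variable $G$ is standard Gaussian. Call a value of $G$ *stuck* if $|G|\le H$, the interval is regular, and $|z_\nu|\le f_1$ on $[0,T_0]$.

Let $G>G'$ be stuck, with trajectories $x,x'$, and let $d=G-G'$. By (S2), $x-x'=\Xi w$, where

$$
w(t)=z(t)-z'(t)+\frac{\sigma d}{\sqrt N}\int_0^{\min(t,1)}e^{s-t}ds\;e_\nu
$$

and $e_\nu$ is the $\nu$th coordinate vector. Thus $w(0)=0$ and

$$
\dot w=-w+\operatorname{diag}(\alpha)Qw+\frac{\sigma d}{\sqrt N}\mathbf 1_{t\le1}e_\nu,\qquad Q=\frac1N\Xi^\top\operatorname{diag}\Big(\int_0^1\psi'\big(x_i'+s(x_i-x_i')\big)ds\Big)\Xi .
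$$

Since $\|Q\|\le4$, Grönwall's inequality gives $\|w\|_1\le\sqrt P\|w\|_2\le dN^{\kappa/2-1/2+o(1)}$ on $[0,T_0]$. In particular $\|x-x'\|_\infty\le N^{-1/4}$.

When $z_\nu=0$, the expectation $\mathbb E[\eta_\nu\eta_\rho\phi'(\eta^\top z)]$ equals $g_\nu(z)\mathbf 1_{\rho=\nu}$, and both quantities are Lipschitz in $z_\nu$. So (S4) gives $Q_{\nu\rho}=g_\nu(z)\mathbf 1_{\rho=\nu}+O(N^{-1/4})$. Because $\kappa<1/2$,

$$
\dot w_\nu=\big(\alpha_\nu g_\nu(z)-1\big)w_\nu+\frac d{\sqrt N}\big(\sigma\mathbf 1_{t\le1}+O(N^{-c})\big).
$$

Variation of constants, (S10) and $e^{CT_0}=N^{o(1)}$ now give

$$
\frac d{\sqrt N}\Big(\sigma e^{v_\nu(T_0-1)-C_1b}-o(1)\Big)\le w_\nu(T_0)\le2f_1+\frac{\sigma d}{\sqrt N}.
$$

Since $\sqrt Nf_1=H^4e^{(2C_1+1)b}$, a large $C_2$ forces $d\le\delta$. The stuck values therefore lie in an interval of length $\delta$ and have probability at most $\delta$. The event $|G|>H$ is negligible.

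*Step 3: growth.* Let $t_1\le T_0$ satisfy $|z_\nu(t_1)|\ge f_1$, and let $t\ge t_1$. Start from the last time in $[t_1,t]$ at which $|z_\nu|\ge\delta$, or from $t_1$ if there is none. By (S5) and (S10), $|z_\nu|$ cannot fall to $f$ before $t$, and

$$
\log|z_\nu(t)|\ge\min\{-H+v_\nu t,\ 0\}-Cb\qquad(T_0\le t\le t_*). \tag{S11}
$$

Compare this with (S9). Condition (S7) holds once each of

$$
(v_\nu-v_\mu)t-H,\qquad v_\nu t-\lambda^{-1}\log P,\qquad -v_\mu t,\qquad H-\lambda^{-1}\log P
$$

exceeds a fixed multiple of $b$. This is the case for $t\ge\Delta(\tau_{\mu\nu}+Cb)$. At $t_*$, (S9) and (S11) show that the network is locked on $\nu$ for a suitable $C_3$. ∎

The next lemma is deterministic and makes no assumption on the labels.

**Lemma 4 (Evidence needed to leave a memory).** *Let $[t_1,t]$ be regular, of length at most $H^6$. Suppose that the network is locked on $\nu$ at $t_1$ and that (S7) fails at $t$. Then there are $\rho\ne\nu$, $t_2\in[t_1,t]$ and $s,s'\in[t_1-T,t_2]$ with*

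$$
R_\rho(s,t_2)-R_\nu(s',t_2)\ge H-Cb. \tag{S12}
$$

*In regime I one can take $s,s'\ge t_1$. Under (M) one can also take $s'\le s$.*

*Proof.* Write $\gamma=|z_\nu|$. Let $t_2\ge t_1$ be the first time at which $\max\{f,|z_\rho|\}\ge\delta\gamma$ for some $\rho\ne\nu$, and fix this $\rho$. On $[t_1,t_2)$ we have $\gamma>f$ and $\|z\|_2^2\le\gamma^2+CH^3\delta$.

For $t'\in[t_1,t_2]$, let $s'$ be the last time in $[t_1,t']$ with $\gamma\ge e^{-C_3b}$. By (S3) and (S5),

$$
\log\gamma(t')\ge R_\nu(s',t')-Cb. \tag{S13}
$$

By (S6) and locking, $\log\max\{f,|z_\rho(t_2)|\}\le-H+Cb+R_\rho(s,t_2)$ for some $s$ in the stated range. Together with (S13) at $t'=t_2$, this proves (S12).

Now assume (M). Let $s$ be the last time in $[t_1,t_2]$ with $|z_\rho|\le e^{-H+C_3b}$. On $(s,t_2)$ all coordinates except $z_\nu$ are $O(\delta)$. Since $P$ is fixed, $g_\rho=\phi'(\gamma)+O(\delta)$ and $g_\nu=\phi(\gamma)/\gamma+O(\delta)$. The function

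$$
V(\gamma)=\int_0^\gamma\Big(\frac\beta{\phi(v)}-\frac1v\Big)dv
$$

is bounded on bounded sets, and (S5) gives

$$
\frac d{dt}\Big(\log\frac{|z_\rho|}\gamma-V(\gamma)\Big)=\beta(a_\rho-a_\nu)+\Big[\frac{\beta\gamma}{\phi(\gamma)}-1-a_\rho\big(\beta-\phi'(\gamma)\big)\Big]+O(\delta).
$$

The bracket is bounded, and by (M) it is nonpositive for $\gamma\le\bar\gamma$. For $\gamma\ge\bar\gamma$ we have $\frac d{dt}\log\gamma\le-c$, because $\phi(v)/v$ decreases. So $\gamma$ spends a bounded time above $\bar\gamma$. Integration gives

$$
-b\le-H+C_3b-\log\gamma(s)+R_\rho(s,t_2)-R_\nu(s,t_2)+C,
$$

which also holds if $s=t_2$. Applying (S13) at $t'=s$ proves (S12) with $s'\le s$. ∎

**Theorem 1 (Fixation and switching).** *Assume regime I or II, (A1), (A2), and either (A3) or, in regime I, (M). Let $k\ge2n_0$. Suppose that, among the last $n_0$ frames up to $k$, the last $n$ have label $\nu$ and the others have label $\mu\ne\nu$. Uniformly in the earlier labels and the initial state:*

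1. *If $n=n_0$, then $\mathbb P[\hat\theta_k\ne\nu]\le Pe^{-\lambda H+Cb}$.*
2. *If $n\ge\tau_{\mu\nu}+Cb$, then $\mathbb P[\hat\theta_k\ne\nu]\le e^{-cH^{1/3}}$.*
3. *In regime I, if $n\le\tau_{\mu\nu}-Cb$, then $\mathbb P[\hat\theta_k\ne\mu]\le e^{-cH^{1/3}}$.*
4. *If $n\ge H/\mathbb E_\nu r_\nu+Cb$, then $\mathbb P[|m_\nu(k\Delta)|\le h]\le Ch^c+e^{-cH^{1/3}}$ for all $h>0$.*

*Proof.* By Lemma 2, the last $n_0/2$ frames are regular outside a negligible event.

(1) Place $\lceil H^2\rceil$ consecutive blocks of length $T+t_*$ in these frames. By Lemma 3, given its past, each block has probability at most $1/2$ of being regular and ending unlocked. So, outside a negligible event, the network is locked on $\nu$ at the end of some block.

An error at frame $k$ then forces (S12), which is an event about the inputs alone. After rounding, there are at most $CPn_0^3$ choices of $(\rho,s,s',t_2)$. For each choice,

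$$
\mathbb E\exp\big(\lambda R_\rho(s,t_2)-\lambda R_\nu(s',t_2)\big)\le1,
$$

because every frame involved contributes one of the expectations in (A2) and (A3). If $s'\le s$, only those in (A2) occur. Markov's inequality and a union bound prove the claim.

(2) Apply Lemma 3 with the time origin $\min(n,n_*)$ frames before the end of frame $k$.

(3) By Lemma 3 with $\mu$ and $\nu$ exchanged, the network is locked on $\mu$ at the change, except with probability $e^{-cH^{1/3}}$. With the same exception, every $R_\rho$ stays within $b$ of its mean over the next $n$ frames. Then, for $\rho\ne\mu$ and $s,s'\le t_2$ in these frames,

$$
R_\rho(s,t_2)-R_\mu(s',t_2)\le n\,\mathbb E_\nu(r_\nu-r_\mu)+4b .
$$

For the stated $n$ this excludes (S12), so Lemma 4 gives $\hat\theta_k=\mu$.

(4) Use the origin from (2), and let $t$ be the end of frame $k$. Put $t'=t-C'b$ with $C'$ large. The hypothesis on $n$ lets us assume $v_\nu t'\ge H$. By (S9) and (S11), on $[t',t]$ we have $|z_\nu|\ge e^{-Cb}$, with $C$ independent of $C'$, and $\sum_{\rho\ne\nu}z_\rho^2=o(1)$.

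By (S3) and (S5), there is a constant $\gamma_0>0$ such that $\frac d{dt}\log|z_\nu|\ge\beta a_\nu-1-v_\nu/2$ whenever $|z_\nu|\le\gamma_0$. By (S8), $|z_\nu|\ge\gamma_0$ at some time in $[t',t]$. Hence

$$
\log|z_\nu(t)|\ge\log\gamma_0-\max_{t'\le s\le t}\big[v_\nu(t-s)/2-R_\nu(s,t)\big].
$$

This is the maximum of a random walk with bounded steps and negative drift, so it has an exponential tail uniformly in $N$. Finally, $|m_\nu|\ge c|z_\nu|$ by (S3) and (S4). ∎

## Optimality of the IDP Hopfield Model

**Theorem 2 (Bayes optimality).** *Make the assumptions of Theorem 1 on the input laws, assume (2), and let the labels be the Markov chain of Section 2.4. Suppose that $\epsilon\le N^{-c_0}$ for a fixed $c_0>0$ and that $\lambda H\ge L+L^{3/4}$. Then, uniformly in $k\ge2n_0$,*

$$
(1-o(1))\,\epsilon\,\mathcal T(L)\le\mathcal E_k^\star\le\mathcal E_k\le(1+o(1))\,\epsilon\,\mathcal T(\lambda H).
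$$

*Consequently $\mathcal E_k/\mathcal E_k^\star\le(1+o(1))\lambda H/L$, and (3) implies (4).*

*Proof.* By (2), $D(F_\nu\|F_\mu)=\lambda\mathbb E_\nu(r_\nu-r_\mu)$. In regime II this divergence equals $D(p_1\|p_0)+D(p_0\|p_1)$. There (2) also gives $dp_1/dp_0=K_0e^{\lambda r}$ for a constant $K_0$. Condition (A2) says $K_0\le1$ and (A3) says $K_0\ge1$. Hence $D(p_1\|p_0)=\lambda\mathbb E_\nu r_\nu$. In both regimes, the average of $\tau_{\mu\nu}$ over ordered pairs is therefore $\mathcal T(\lambda H)$ for large $N$.

*Upper bound.* Condition on the labels and consider the last $n_0$ frames.

- Two or more changes have probability at most $(\epsilon n_0)^2=o(\epsilon)$.
- With no change, Theorem 1(1) bounds the error by $Pe^{-\lambda H+Cb}\le\epsilon e^{-L^{3/4}+Cb}=o(\epsilon)$.
- A single change from $\mu$ to $\nu$ at a given frame has probability at most $\epsilon/(P(P-1))$. We bound the error by $1$ if its age is below $\tau_{\mu\nu}+Cb$, and by Theorem 1(2) otherwise.

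Summing gives

$$
\mathcal E_k\le\epsilon\big(\mathcal T(\lambda H)+Cb+n_0e^{-cH^{1/3}}\big)+o(\epsilon)=(1+o(1))\,\epsilon\,\mathcal T(\lambda H).
$$

The network is a randomized estimator based on the coefficients, so $\mathcal E_k^\star\le\mathcal E_k$.

*Lower bound.* For fixed $P$ the asymptotic formula is due to [7]. We give a proof that also covers growing $P$. It uses the change of measure familiar from sequential detection [17]. The two-term form has a counterpart in [18].

Let $\tilde\theta$ be an optimal estimator of $\theta_k$. We may assume $\mathcal E_k^\star\le\epsilon L^2$, since otherwise there is nothing to prove. Consider the last $\lceil L^2\rceil$ frames. Let $A_\mu$ be the event that they all have label $\mu$. Let $A_{\mu\nu j}$ be the event that the last $j$ have label $\nu$ and the others have label $\mu$. For $1\le j\le CL$ these events are disjoint, and

$$
\mathbb P[A_\mu]=\frac{1-o(1)}P,\qquad\mathbb P[A_{\mu\nu j}]=\frac{(1-o(1))\,\epsilon}{P(P-1)} .
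$$

In particular, the average of $\mathbb P[\tilde\theta=\nu\mid A_\mu]$ over ordered pairs $\mu\ne\nu$ is at most $4\epsilon L^2/P=4L^2e^{-L}$.

By the Markov property, the observations up to frame $k-j$ have the same law given $A_\mu$ as given $A_{\mu\nu j}$. The log-likelihood ratio of the full observations is thus a sum of $j$ bounded independent terms, of mean $D(F_\nu\|F_\mu)$ given $A_{\mu\nu j}$. Fix $\zeta\in(0,1/2)$. For $j\le(1-2\zeta)L/D(F_\nu\|F_\mu)$, Hoeffding's inequality gives

$$
\mathbb P[\tilde\theta=\nu\mid A_{\mu\nu j}]\le e^{(1-\zeta)L}\,\mathbb P[\tilde\theta=\nu\mid A_\mu]+e^{-cL}.
$$

Summed over these $j$ and averaged over pairs, the right side is $o(1)$. Therefore

$$
\mathcal E_k^\star\ge\sum_{\mu,\nu,j}\mathbb P[A_{\mu\nu j}]\,\mathbb P[\tilde\theta\ne\nu\mid A_{\mu\nu j}]\ge\frac{(1-2\zeta-o(1))\,\epsilon}{P(P-1)}\sum_{\mu\ne\nu}\frac L{D(F_\nu\|F_\mu)} .
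$$

It remains to obtain the second term in regime II, which matters only if $\log P\ge cL$. Let $\mathbb P^\circ_{\mu j}$ be the law of the observations given $A_\mu$, modified so that all coefficients in the last $j$ frames are independent with law $p_0$. For $j\le(1-2\zeta)\log P/D(p_1\|p_0)$, the same argument gives

$$
\mathbb P[\tilde\theta=\nu\mid A_{\mu\nu j}]\le P^{1-\zeta}\,\mathbb P^\circ_{\mu j}[\tilde\theta=\nu]+e^{-cL}.
$$

The probabilities on the right sum to at most $1$ over $\nu$. Summing as before gives $\mathcal E_k^\star\ge(1-2\zeta-o(1))\,\epsilon\log P/D(p_1\|p_0)$. Letting $\zeta\to0$ proves the lower bound.

Finally, $\mathcal T(\lambda H)\le(\lambda H/L)\mathcal T(L)$. Under (3) we have $\epsilon\le N^{\kappa-\lambda/2+o(1)}$, so the hypotheses hold and (4) follows. ∎

## Glitchy Inputs for the IDP and Classic Hopfield Models

**Corollary 1 (Optimal noise amplitudes).** *For the glitchy input of Section 2.5, condition (5) defines an interval of values $\sigma>0$ of positive length. For each such $\sigma$, under (3) and for $k\ge2n_0$,*

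$$
\mathcal E_k\sim\mathcal E_k^\star\sim\frac{\epsilon\log(1/\epsilon)}{\ell\,(1-\tilde q)} .
$$

*Proof.* Put $s=(\alpha_c-\alpha_-)/(\alpha_+-\alpha_-)$. Then $\lambda r_\mu=\ell(\mathbf 1_{J=\mu}-s)$. This gives (2), the first part of (A2), and $D(F_\nu\|F_\mu)=\ell(1-\tilde q)$. Direct computation gives

$$
\mathbb E_\nu e^{-\lambda r_\nu}=\tilde q\,e^{\ell s},\qquad\mathbb E_\nu e^{\lambda r_\mu}=(2-\tilde q)\,e^{-\ell s}.
$$

So (A2) and (A3) are equivalent to (5), and they imply (A1) by the strict Jensen inequality. The interval has positive length because $1<2-\tilde q<1/\tilde q$ and $\alpha_c(\sigma)$ ranges over $(1,\infty)$. Apply Theorem 2. ∎

**Theorem 3 (Additive input).** *Let $P=2$. Let the labels be as in Section 2.4, with $N^{-C}\le\epsilon\le1/2$, and let the coefficients be glitchy. Fix $\alpha_0,\chi,\sigma>0$ and replace (1) by*

$$
dx=\Big(-x+\frac{\alpha_0}N\Xi\,\Xi^\top\Psi(x)+\chi\,\Xi a\Big)dt+\sigma\,dB .
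$$

*With the same readout, there is $c>0$ such that $\mathcal E_k\ge c$ for all large $N$ and all $k\ge1/\epsilon+2n_0$.*

*Proof.* The readout is determined by the sign of $(m_1+m_2)(m_1-m_2)$. The neurons with $\xi_i^1=\xi_i^2$ do not interact with the others, receive a constant input, and determine $m_1+m_2$. Given the memories, this sum is thus independent of the labels and of $m_1-m_2$. It suffices to show that, given the memories, the sign of $m_1-m_2$ both agrees and disagrees with the label with probability at least $c$, up to negligible events.

The decomposition (S2) holds with $\dot z=-z+\alpha_0m+\chi a$, and $z$ is bounded. The proof of (S4) is uniform in $z$, so it still applies. With $Y=z_1-z_2$, $\Phi(v)=-v+\alpha_0\phi(v)$ and $w=\chi(\alpha_+-\alpha_-)$, it gives

$$
m_1-m_2=\phi(Y)+O(\omega),\qquad\dot Y=\Phi(Y)\pm w+O(\omega),\qquad\omega=O(H/\sqrt N).
$$

The sign is $+$ when $J=1$ and $-$ when $J=2$. Each value of $J$ has probability at least $q$, whatever the label.

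*Case 1: $\max_{v\ge0}\Phi(v)<w$.* From any state, a run of a bounded number of frames with $J=1$ makes $Y\ge c$. A run with $J=2$ makes $Y\le-c$. Each run ends at frame $k$ with probability bounded below, whatever the labels. This proves the claim.

*Case 2: the maximum is at least $w$.* It is attained at some $v_0>0$, where $\Phi'(v_0)=0$. Choose $0<d<w\Delta$ such that $\Phi\ge w/2$ on $[v_0,v_0+d]$. By concavity, $\Phi\ge0$ on $[0,v_0+d]$. So from any state, one of two bounded runs makes $|Y|\ge v_0+d$. Outside a negligible event, this happens within any given $\lceil H^2\rceil$ frames after time $6H$.

On $[v_0,v_0+d]$ we have $\dot Y\ge-C(Y-v_0)^2-C\omega$. Crossing this strip downward therefore takes time at least $c\,\omega^{-1/2}\ge N^{1/5}$. A crossing contains no full frame with $J=1$, since such a frame raises $Y$ by at least $w\Delta>d$. A run of that length without $J=1$ is negligible in a window of polynomial length. The same holds on the negative side.

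Hence, outside a negligible event, the sign of $m_1-m_2$ at frame $k$ equals its sign $\lceil1/\epsilon\rceil$ frames earlier. Given the history at that earlier time, $\theta_k$ takes each value with probability at least $(1-e^{-2})/2$. This proves the claim. ∎
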